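# A Short Proof of the Pattern-Based Deterministic Equivalent of Probabilistically Constrained Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lejeune (2012) reformulated linear programs with a joint probabilistic constraint and a finitely supported random right-hand side as mixed-integer programs with one binary variable per cut point. We give a two-paragraph, self-contained proof that the reformulation is exact. It holds for every probability level $0<p\le 1$, with the cut points taken to be the support values at or above the marginal $p$-quantiles. The proof uses the monotonicity of the distribution function and one componentwise maximum, and needs no theory of Boolean functions. We also prove that an optimal solution gives a prime $p$-pattern of least cost, which can be chosen componentwise minimal. Finally, we determine which subsets of these cut points preserve exactness for all deterministic data. The cut points supplied by the $p$-sufficient scenarios alone need not do so.

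*Subject classifications:* Programming: stochastic, integer; Probabilistic Constraint; Combinatorial Pattern

## 1. Problem Formulation, Literature Review, and Contributions

This paper concerns the problem

$$
\begin{aligned}
\min\ & q^{\mathsf T}x\\
\text{subject to }\ & x\in X=\{x\in\mathbb R^m: Ax\ge b,\ x\ge 0\}\\
& \mathbb P(h_jx\ge \xi_j,\ j\in J)\ge p .
\end{aligned}
\tag{1}
$$

Here $0<p\le 1$, and the data $q$, $A$, $b$ and the rows $h_j$ of the matrix $H$ are deterministic. The random vector $\xi$ has a finite support $\Omega\subset\mathbb R^{|J|}$, whose elements we call realizations. Its components may be dependent.

Vectors are compared componentwise. We write $F(y)=\mathbb P(\xi\le y)$ for the distribution function and $F_j$ for its marginals. The probabilistic constraint in (1) then reads $F(Hx)\ge p$.

### 1.1. Literature Review

Prékopa (1990) introduced the $p$-efficient points, which are the minimal vectors $v$ with $F(v)\ge p$. For a finitely supported distribution, the set $\{y:F(y)\ge p\}$ is the union of the orthants above these points, and they lie on a grid determined by the marginals (Dentcheva et al., 2000; Prékopa, 2003). A complementary approach excludes the points that fail the probability requirement. Saxena et al. (2010) follow it for probabilistic set covering, using $p$-inefficient points.

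Lejeune (2012) combined such a grid with the binarization techniques of Boros et al. (1997). His main result, Theorem 26, states that a mixed-integer program called `DEIP` is equivalent to (1), and that its optimal solution gives a prime $p$-pattern imposing minimal conditions. The proof draws on a criterion for positive extensions of partially defined Boolean functions, on structural results about patterns, and on a comparison of regularized binary vectors (his Lemmas 3, 14 and 16–18, and Theorem 15).

Later work extends the method to other models. Kogan and Lejeune (2014) use threshold Boolean minorants for random technology matrices, and Lejeune and Margot (2016) treat stochastic quadratic inequalities. Ma et al. (2026) consider decision-dependent probabilities, and restate the original reformulation as Lemma EC.2 of their electronic companion.

### 1.2. Motivation and Contributions

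Our contribution is a direct proof of Theorem 26. We read the binary variables as the choice of a grid point $z$, and observe that the Boolean constraints say exactly that $F(z)\ge p$. If $z$ fails this test, the constraint indexed by $z$ itself is violated. If it passes, so does every point above it. One equivalence thus replaces the extension theory, the pattern lemmas and the comparison of binary vectors. The statements about patterns become consequences of the argument, where previously they were ingredients of it.

The formulation and the theorem are Lejeune's. Moving a feasible vector down to the grid is the classical idea behind $p$-efficiency, and we prove the form of it that we need. We know of no shorter proof of Theorem 26, although we have not compared ours line by line with the proofs in the three later papers above.

Two points in the original statement need a precise reading: the set from which the cut points are drawn, and the word "minimal". Section 2 fixes the definitions and Section 3 proves the theorem. Section 4 shows that the theorem fails under a narrower reading of the cut points, and Section 5 concludes.

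## 2. Representation of $(F,p)$ on a Grid

### 2.1. Cut Points and Relevant Points

A vector $y$ is **$p$-sufficient** if $F(y)\ge p$, and **$p$-insufficient** otherwise. It is **$p$-efficient** if it is $p$-sufficient and no other $p$-sufficient vector lies below it.

**Definition 1** *The **cut points** of component $j$ are the elements $c_{1j}<\dots<c_{n_jj}$ of*

$$
Z_j=\{\omega_j:\ \omega\in\Omega,\ F_j(\omega_j)\ge p\}.
$$

*The **grid** is $Z=\prod_{j\in J}Z_j$, and $Z^-$ is the set of its $p$-insufficient points. For $w\in Z$, let $\beta_{ij}(w)=1$ if $w_j\ge c_{ij}$, and $\beta_{ij}(w)=0$ otherwise.*

These are the objects of Lejeune (2012), whose cut points are the coordinates of the $p$-sufficient realizations, when "realization" refers to his extended set $\Omega\cup Z$. Indeed, the $j$th coordinate of such a point belongs to $Z_j$, because $F_j(w_j)\ge F(w)$. Conversely, complete $c\in Z_j$ with the largest value of every other component. This gives a grid point at which $F$ equals $F_j(c)\ge p$.

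His relevant realizations are the points $w\in\Omega\cup Z$ with $w_j\ge c_{1j}$ for all $j$. These are exactly the points of $Z$, so his set $\bar\Omega_B^-$ is the binary image of $Z^-$.

**Example 1** *Let $\xi$ be uniform on $\{(1,3),(2,1),(3,2),(4,4)\}$, and consider*

$$
\min\{2x_1+x_2:\ \mathbb P(x\ge\xi)\ge 1/2,\ x\ge0\}.
$$

*Then $Z=\{2,3,4\}^2$ and $Z^-=\{(2,2)\}$. The $p$-efficient points are $(2,3)$ and $(3,2)$, and the optimal value is $7$.*

### 2.2. Terminology

A **term** is a conjunction of literals $\beta_{ij}$ or $\bar\beta_{ij}=1-\beta_{ij}$, and its **degree** is the number of these literals. It **covers** $w\in Z$ if all its literals equal 1 at $w$. The next definition restates Definitions 10 and 12 of Lejeune (2012).

**Definition 2** *A term is a **$p$-pattern** if it covers some $p$-sufficient point of $Z$, covers no point of $Z^-$, and has a non-complemented literal for every $j\in J$. It is **prime** if no literal can be deleted without losing this property.*

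The original paper does not formally define "minimal conditions". The phrase can mean that the pattern is the cheapest one to satisfy, or that none of its thresholds can be lowered. We treat both meanings. The second is $p$-efficiency, and the first uses the linear program that Lejeune attaches to a pattern.

**Definition 3** *The **cost** of a $p$-pattern $s$ is the infimum of $q^{\mathsf T}x$ over all $x\in X$ such that $h_jx\ge c_{ij}$ for every non-complemented literal $\beta_{ij}$ of $s$.*

## 3. Deterministic Equivalent of the Probabilistic Problem

Problem `DEIP` is

$$
\begin{aligned}
\min\ & q^{\mathsf T}x\\
\text{subject to }\ & x\in X\\
& h_jx\ge\sum_{i=1}^{n_j}c_{ij}u_{ij}, && j\in J && (2)\\
& \sum_{j\in J}\sum_{i=1}^{n_j}\beta_{ij}(w)\,u_{ij}\le |J|-1, && w\in Z^- && (3)\\
& \sum_{i=1}^{n_j}u_{ij}=1, && j\in J && (4)\\
& u_{ij}\in\{0,1\}, && j\in J,\ i=1,\dots,n_j. && (5)
\end{aligned}
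$$

Constraints (4)–(5) pick one cut point for each component. Their solutions $u$ therefore correspond one-to-one to the points $z\in Z$, through $z_j=\sum_i c_{ij}u_{ij}$. We say that $u$ **selects** $z$, and we write $t(u)=\bigwedge_{u_{ij}=1}\beta_{ij}$.

**Theorem 4** (Lejeune, 2012, Theorem 26) *Let $\xi$ have finite support, let $0<p\le1$, and take the cut points of Definition 1.*

*(i) A vector $x$ is feasible for (1) if and only if $(u,x)$ is feasible for `DEIP` for some $u$. Hence the two problems have the same optimal value and the same optimal vectors $x$.*

*(ii) For every feasible $(u,x)$, the term $t(u)$ is a prime $p$-pattern of degree $|J|$.*

*(iii) For every optimal $(u^*,x^*)$, the pattern $t(u^*)$ has the least cost of all $p$-patterns, namely $q^{\mathsf T}x^*$. Moreover, $u^*$ can be chosen to select a $p$-efficient point, with $x^*$ unchanged.*

**Proof:** *(i) Equivalence.* Let $u$ select $z$. The left side of (3) counts the components $j$ with $w_j\ge z_j$, so (3) says that no $w\in Z^-$ satisfies $w\ge z$. This holds if and only if $F(z)\ge p$: if $F(z)<p$, take $w=z$, and if $F(z)\ge p$, every $w\ge z$ has $F(w)\ge p$. Since (2) says $z\le Hx$, it remains to show that, for every vector $y$,

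$$
F(y)\ge p\iff \text{some } z\in Z \text{ satisfies } z\le y \text{ and } F(z)\ge p. \tag{6}
$$

The right side implies the left by monotonicity. Conversely, suppose that $F(y)\ge p$. Let $z$ be the componentwise maximum of the realizations $\omega\le y$, of which there is at least one because $p>0$. Then $z\le y$, and the same realizations lie below $z$ as below $y$, so $F(z)=F(y)\ge p$. Each $z_j$ is the $j$th coordinate of a realization and satisfies $F_j(z_j)\ge F(z)\ge p$. Thus $z\in Z$.

*(ii) Prime pattern.* The term $t(u)$ covers exactly the grid points $w\ge z$. These include $z$, and all of them are $p$-sufficient because $F(z)\ge p$. The term has exactly one literal per component, so it is a $p$-pattern of degree $|J|$. Deleting a literal leaves a component without one, so it is prime.

*(iii) Minimality.* Let $s$ be a $p$-pattern covering $w\in Z$. Let $v_j$ be the largest cut point among its non-complemented literals for component $j$. The grid point $v$ satisfies these literals, and it also satisfies the complemented ones because $v\le w$. So $s$ covers $v$, and $F(v)\ge p$. Every $x$ allowed in Definition 3 has $Hx\ge v$ and is therefore feasible for (1). Hence $s$ costs at least $q^{\mathsf T}x^*$. By (2), the pattern $t(u^*)$ attains this bound at $x^*$.

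Finally, let $x$ be any feasible solution of (1), for instance $x^*$. By (6), the finite set of $p$-sufficient grid points below $Hx$ is nonempty. Let $z$ be a minimal element of it. If $y\le z$ and $F(y)\ge p$, then (6) gives a $p$-sufficient grid point $z'\le y\le z$. Minimality forces $z'=z$, and so $y=z$. Thus $z$ is $p$-efficient, and the vector $u$ that selects it makes $(u,x)$ feasible. □

In Example 1, system (3) is the single inequality $u_{11}+u_{12}\le1$, which forbids the selection of $(2,2)$. For $y=(2.5,3.5)$, the proof takes the maximum of $(1,3)$ and $(2,1)$. The result is $z=(2,3)$, which gives the optimal pattern $\beta_{11}\beta_{22}$.

The words "can be chosen" in part (iii) are necessary. If the constraint $x\ge(4,4)$ is added to Example 1, every $p$-sufficient grid point is selected by some optimal solution. This includes $(4,4)$, which is not $p$-efficient.

## 4. Choice of the Set of Cut Points

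Definition 6 of Lejeune (2012) is stated before the extended set $\Omega\cup Z$ is introduced. It could therefore be read as keeping only the cut points

$$
C_j=\{\omega_j:\ \omega\in\Omega,\ F(\omega)\ge p\}\subseteq Z_j .
\tag{7}
$$

The two readings agree on the worked example of that paper, but not in general. In our Example 1, the $p$-sufficient elements of $\Omega$ are $(3,2)$ and $(4,4)$. Then (7) gives $C_1=\{3,4\}$ and $C_2=\{2,4\}$, and the resulting program has optimal value $8$ instead of $7$. Under this reading the theorem is false.

The proof of Theorem 4 shows exactly which cut points are needed. Using only subsets $C_j\subseteq Z_j$ amounts to fixing $u_{ij}=0$ in `DEIP` whenever $c_{ij}\notin C_j$. Any row of (3) with $w_j<\min C_j$ for some $j$ then holds automatically, so it does not matter whether such rows are kept.

**Corollary 5** *Fix $\xi$ and $p$ as in Theorem 4, and let $C_j\subseteq Z_j$, $j\in J$. The program that uses only these cut points is equivalent to (1) for all data $q,A,b,H$ if and only if $\prod_jC_j$ contains every $p$-efficient point. In that case, all three parts of Theorem 4 hold for it.*

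**Proof:** Suppose that $\prod_jC_j$ contains every $p$-efficient point. By the last paragraph of the proof of Theorem 4, each feasible $x$ can be paired with a vector $u$ that selects a $p$-efficient point. Fixing the variables therefore removes no feasible $x$. Feasible and optimal solutions of the restricted program remain so for `DEIP`, and parts (ii) and (iii) carry over.

Conversely, let $v\notin\prod_jC_j$ be $p$-efficient. Take $m=1$, $X=\{1\}$ and $h_j=v_j$ for all $j$. Then (1) is feasible. A feasible solution of the restricted program would select some $z\in\prod_jC_j$ with $z\le v$ and $F(z)\ge p$. This forces $z=v$, a contradiction. □

## 5. Conclusion

For a finitely supported random right-hand side and the cut points of Definition 1, the exactness of `DEIP` rests on two facts. Its Boolean constraints test whether the selected grid point is $p$-sufficient, and every $p$-sufficient vector lies above a $p$-sufficient grid point. The proof of Theorem 4 uses no linearity in $x$. It applies unchanged to any set $X$, any objective function, and any deterministic map in place of $x\mapsto Hx$. It does not address random technology matrices.
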